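# Rejection-Count Weights Can Inflate the FDR Exponentially: Sharp Worst-Case Bounds for Fused Contamination Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

FTD (Zhang et al., 2026) selects clean benchmark samples in three stages. It weights $K$ contamination detectors by their Benjamini–Hochberg (BH) rejection counts, merges their p-values with the Cauchy combination, and applies BH again at level $\alpha$. It is stated to keep the false discovery rate (FDR) below $\alpha$. We show that this guarantee fails, and we find the best possible replacement in two regimes. We assume independent samples and exactly uniform null p-values, and take the worst case over the sample size, the dependence among detectors, and the distribution of each clean sample.

Let $L=\log\frac1{K\alpha}$. If $K\alpha\to0$ and $K-\log_2L$ grows faster than $\log\log K$, the worst-case FDR is $(1+o(1))\,\alpha L(K-\log_2L)$. If $K\to\infty$ and $L\ge2^K\log K$, it is $(1+o(1))\,\alpha\,2^K\log K$. In the same model, fixed weights inflate the FDR by at most $(1+o(1))\log K$, and keeping only the detector with the most rejections inflates it by at most $K$. Our lower bounds come from a construction in which one contaminated sample uses the weights to choose how many clean samples are selected with it.

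## 1 Introduction

Benchmarks for large language models often overlap with the training data. Training data detectors try to remove the overlapping samples, and FDR control limits the expected share of contaminated samples among those that remain. Since detectors have different strengths, Zhang et al. (2026) proposed FTD, which fuses them with weights proportional to their numbers of BH rejections. Their Theorem 1 states that FTD has FDR at most $\alpha$.

However, a contaminated sample helps to determine the weights with which it is then tested. One might expect this to cost little. With fixed weights, dependence among $K$ detectors costs a factor of about $\log K$ at most. Putting all weight on the detector with the most rejections costs a factor of $K$ at most. Proportional weighting looks like a compromise between the two. This leads to our question: *what is the best FDR guarantee that rejection-count fusion can have?*

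We find that the compromise can be far worse than either extreme, even for independent samples. One sample can switch each detector on or off, so it can produce exponentially many weight vectors. We arrange the clean samples so that the weight vector determines the length of the selected list. A contaminated sample can then call for nearly the shortest list that still contains it.

Our contributions are as follows. All of them concern independent samples with uniform null p-values, arbitrary dependence among detectors, and clean samples that need not be identically distributed.

- We prove that the largest inflation $\mathrm{FDR}/\alpha$ of FTD, over all levels and sample sizes, is $(1+o(1))2^K\log K$ as $K\to\infty$.
- We determine the worst-case FDR, with its leading constant, when $K\alpha\to0$ and $K-\log_2L\gg\log\log K$. If $K\gg\log L$, it is asymptotic to $K\alpha\log\frac1{K\alpha}$. Dividing the level by $K$ therefore does not repair FTD.
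- We show that any level correction that makes FTD valid in this model leaves it dominated, on every dataset, by a valid procedure that uses no weights.

## 2 Related Works

**Data Contamination.** Detectors such as Min-K% (Shi et al., 2024) score samples by their token probabilities. Hu et al. (2025) brought FDR control to training data detection, and Zhang et al. (2026) applied it to the selection of clean samples. Judging detectors by their rejection counts follows AutoMS (Zhang et al., 2022). Bai and Jin (2024) observed in experiments that greedy selection of this kind violates FDR control, and they gave valid alternatives based on exchangeable calibration data.

**Merging p-values.** The Cauchy combination is due to Liu and Xie (2020). Vovk and Wang (2020) showed that the harmonic mean needs a correction asymptotic to $\log K$ under arbitrary dependence. Chen et al. (2023) showed that the two combinations agree at small levels. Our Lemma 1 is a weighted form of these facts. To obtain the factor $\log K$ in Theorem 2, we reuse the classical extremal coupling for the inequality of Hommel (1983).

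**FDR Control.** A procedure is self-consistent at level $q$ if each of its $R$ rejected p-values is at most $qR/n$. Under independence, monotone self-consistent procedures have FDR at most $q$ (Blanchard and Roquain, 2008). Without monotonicity, Su (2018) proved the bound $q(1+\log\frac1q)$, following Dwork et al. (2018). This gives the first inequality of our Theorem 1.

Su also showed that the logarithm appears when the number of rejections is matched to the smallest null p-value, and we borrow this idea. His adversary sees the null p-values and then sets the non-null ones. Recent counterexamples for BH likewise rely on dependence between hypotheses (Dobriban, 2026; Lei, 2026).

In contrast, our samples are independent and our non-null p-values are fixed in advance. The learned weights do the adversary's work, and the number of weight vectors that one sample can produce determines how much of Su's logarithm appears. To our knowledge, neither this mechanism nor the resulting rates have been described before.

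## 3 Problem Definitions

There are $n$ samples and $K\ge2$ detectors, and the level is $\alpha\in(0,\frac12)$. Sample $i$ has a row of p-values $p_i=(p_{i1},\dots,p_{iK})\in(0,1)^K$. A fixed, unknown set $\mathcal D_{\rm con}\subseteq[n]$ is contaminated, and the other samples are clean. We make two assumptions:

1. The rows $p_1,\dots,p_n$ are independent.
2. If $i\in\mathcal D_{\rm con}$, each $p_{ik}$ is uniform on $(0,1)$.

Under these assumptions, BH controls the FDR for every single detector (Benjamini and Hochberg, 1995).

For a selected set $\hat{\mathcal S}$, let $R=|\hat{\mathcal S}|$ and $V=|\hat{\mathcal S}\cap\mathcal D_{\rm con}|$. We study the worst-case FDR of FTD,

$$F(\alpha,K)=\sup\ \mathbb E\Big[\frac{V}{R\vee1}\Big],$$

where the supremum is over $n$, $\mathcal D_{\rm con}$ and all distributions satisfying the two assumptions. Logarithms are natural unless a base is shown. We write

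$$q=K\alpha,\qquad L=\log\frac1q,\qquad \Delta=K-\log_2L,$$

with $L$ and $\Delta$ used only when $q<1$. We also write

$$a_K=\Big(1+\frac1{\log K}\Big)\log(1+K\log K)\sim\log K,\qquad \ell_s=\sum_{g=1}^s\frac1g .$$

## 4 Methods

We first restate BH and FTD on a convenient scale. We then describe the construction and state the results.

### 4.1 The BH Procedure and FTD

Rescale the p-values as $z_{ik}=np_{ik}/\alpha$. For a positive vector $x=(x_1,\dots,x_n)$, let

$$\rho(x)=\max\big\{r\in\{0,\dots,n\}:\ \#\{i:x_i\le r\}\ge r\big\}.$$

BH selects $\{i:x_i\le\rho(x)\}$, a set of exactly $\rho(x)$ samples. We say that row $i$ is *counted at $r$* if $x_i\le r$.

**Stage 1.** FTD computes $R_k=\rho(z_{1k},\dots,z_{nk})$ and $w_k=R_k/\sum_jR_j$. If all $R_k$ vanish, it may use equal weights or select nothing. Our results hold under either convention.

**Stage 2.** It computes $p_i^{\rm agg}=C_w(p_i)$, where $C_w(p)\in(0,1)$ solves

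$$\cot(\pi C_w(p))=\sum_kw_k\cot(\pi p_k).$$

**Stage 3.** It applies BH to the values $z_i^{\rm agg}=np_i^{\rm agg}/\alpha$.

### 4.2 Steering FTD with One Sample

We choose the clean samples so that detector $k$ is one sample short of making $M_k$ rejections, and otherwise makes none. A contaminated row then switches on the set $b$ of detectors in which it is small, and the weights are supported on $b$.

The clean samples also contain a *ladder* of possible list lengths $m_1<\dots<m_J$. Length $m_j$ is available only if $b$ lies in a prescribed set $S_j$. Thus $b$ serves as an address that selects the list length. The next definition collects what this requires.

**Definition 1 (Design).** A design consists of integers $1=m_0<m_1<\dots<m_J$, integers $M_1,\dots,M_K$ and $B$ with $m_J<M_k<B$, sets $S_1,\dots,S_J\subseteq[K]$, and finite measures $\nu_1,\dots,\nu_J$ on $\prod_k\big((0,M_k]\cup\{\infty\}\big)$. For a point $z$, let $b$ be its set of finite coordinates and let $M_b=\sum_{k\in b}M_k$. We require:

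- **(D1)** For each $k$, the $k$-th marginal of $\sum_j\nu_j$ is at most Lebesgue measure on $(0,M_k]$.
- **(D2)** For $\nu_j$-almost every $z$, we have $|b|\ge2$ and $M_b\le B$, and $j$ is the last index with $b\subseteq S_j$.
- **(D3)** For $\nu_j$-almost every $z$, we have $\sum_{k\in b}M_k/(M_bz_k)>1/m_j$.

### 4.3 Theoretical Guarantee

We begin with three lemmas. The first compares $C_w$ with the weighted harmonic mean $H_w(p)=(\sum_kw_k/p_k)^{-1}$.

**Lemma 1 (Fixed weights).** *Let $w$ be a fixed probability vector.*

*(a) $H_w(p)\le C_w(p)\le\max_{k:w_k>0}p_k$.*

*(b) For $x\in(0,\infty)^K$, $C_w(\varepsilon x)/\varepsilon\to H_w(x)$ as $\varepsilon\downarrow0$.*

*(c) If $p$ has uniform marginals, then $\mathbb P(C_w(p)\le t)\le a_Kt$ for all $t>0$.*

**Lemma 2 (Influence of one sample).** *Fix $i\in\mathcal D_{\rm con}$ and condition on the other rows. These rows determine integers $M_k\ge1$ with the following properties, where $b_i=\{k:z_{ik}\le M_k\}$. First, $R_k\le M_k$ for all $k$, with equality for $k\in b_i$. Second, for every $b\subseteq[K]$,*

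$$\mathbb E\Big[\frac{\mathbf 1\{i\in\hat{\mathcal S},\ b_i=b\}}{R\vee1}\ \Big|\ (p_l)_{l\ne i}\Big]\le\frac{a_K\alpha}n .$$

**Lemma 3 (Steering).** *For every design, with $|\nu_j|$ denoting total mass,*

$$F(\alpha,K)\ge\alpha(1-qB)\sum_{j=1}^J\frac{|\nu_j|}{m_j}.$$

These lemmas are proved in Appendix A. They lead to the following theorems.

**Theorem 1 (Logarithmic regime).** *If $K\alpha<1$, then $F(\alpha,K)\le K\alpha(1+L)$. Along any sequence of pairs $(\alpha,K)$ with $K\ge3$, $K\alpha\to0$ and $\Delta/\log\log K\to\infty$,*

$$F(\alpha,K)=(1+o(1))\,\alpha L\,(K-\log_2L).$$

*In particular, $F(\alpha,K)\sim K\alpha\log\frac1{K\alpha}$ if $K\alpha\to0$ and $K/\log L\to\infty$.*

The formula reflects the construction. List lengths up to about $1/q$ are usable before other contaminated samples interfere, and they span on the order of $L$ scales. Addressing these scales takes about $\log_2L$ detectors. Each remaining detector contributes about $\alpha L$. When $L$ is so large that the addresses run out, the inflation saturates.

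**Theorem 2 (Exponential regime).** *For all $\alpha$ and $K$, $F(\alpha,K)\le2^Ka_K\alpha$. If $K\ge3$ and $L\ge2^K\log K$, then*

$$F(\alpha,K)\ge\alpha\,(1-K^{2-K})\sum_{s=2}^K\binom Ks\Big(\ell_s-\frac sK\Big).$$

*Both bounds are $(1+o(1))\,\alpha\,2^K\log K$ as $K\to\infty$. Hence $\sup_\alpha F(\alpha,K)/\alpha\sim2^K\log K$.*

Let *Bonferroni–BH* denote BH applied to the p-values $\min(1,K\min_kp_{ik})$. These are independent and superuniform under the null, so Bonferroni–BH controls the FDR in our model.

**Corollary 1 (Level corrections).** *Let $\tau\in(0,1)$ be a target FDR.*

*(a) If $F(\alpha,K)\le\tau$, then on every dataset FTD at level $\alpha$ selects a subset of the samples selected by Bonferroni–BH at level $\tau$.*

*(b) If $\tau\to0$ and $K/\log\log\frac1\tau\to\infty$, then*

$$\sup\{\alpha:F(\alpha,K)\le\tau\}\sim\frac{\tau}{K\log(1/\tau)}.$$

The theorems and the corollary are proved in Appendix B.

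**Remark 1.** Our proofs use the Cauchy combination only through Lemma 1. All results therefore hold for the weighted harmonic mean as well.

**Remark 2.** The argument for Theorem 1 of Zhang et al. (2026) lets $n\to\infty$, takes some detector to reject a positive limiting fraction of the samples, and treats the $K$ Cauchy variables as independent. The statement of that theorem includes none of these conditions.

## 5 Examples

Theorems 1 and 2 are sharp at small levels. Two elementary examples show that the nominal guarantee already fails at $K=6$ and $\alpha=0.15$, the values used by Zhang et al. (2026).

**Example 1 (One sample).** Take one contaminated sample with $p_{1k}=U+k/K \bmod 1$, where $U$ is uniform. With probability $\min(1,K\alpha)$, some coordinate is at most $\alpha$. All weight then goes to such coordinates, so the sample is selected by Lemma 1(a). Thus

$$F(\alpha,K)\ge\min(1,K\alpha),\tag{1}$$

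which equals $0.9$ at the values above.

**Example 2 (Independent detectors, any sample size).** Let all samples be contaminated and all $nK$ p-values be independent. Each detector makes a rejection with probability exactly $\alpha$ (Simes, 1986). If exactly one detector does so, FTD returns that detector's list. The FDR is therefore at least $K\alpha(1-\alpha)^{K-1}$ for every $n$, which exceeds $0.399$ at the values above.

**Comparison of weighting rules.** With fixed weights, the proof of Lemma 2 involves a single weight vector and gives FDR at most $a_K\alpha$. Keeping one detector gives at most the sum of the $K$ individual FDRs. The table compares these bounds with Theorem 2.

| Rule | Largest value of $\mathrm{FDR}/\alpha$ |
|---|---|
| Fixed weights | at most $(1+o(1))\log K$ |
| All weight on the detector with the most rejections | at most $K$ |
| Weights proportional to rejection counts | $(1+o(1))\,2^K\log K$ |

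For $K=6$, Theorem 2 gives an inflation above $75$ at sufficiently small levels.

## 6 Conclusion

We determined the worst-case FDR of rejection-count fusion for independent samples, to first order, on both sides of a transition near $K=\log_2L$. Learned weights can reproduce an adversary who sees the null p-values, and can cost exponentially more than selecting a single detector. Lowering the level restores validity, but the resulting procedure is dominated by Bonferroni–BH. A fusion rule that is valid in this model and improves on Bonferroni–BH must therefore differ from FTD in more than its level.

## 7 Limitations

Our results are worst-case statements and do not contradict the empirical FDR values reported for FTD. The construction uses tuned dependence among detectors and a small fraction of carefully placed clean samples. We do not know whether the same rates hold when all samples are drawn i.i.d. from a two-group mixture. The exponential regime requires a level that is doubly exponentially small in $K$. We have not determined the asymptotics between the two regimes, where $|\Delta|=O(\log\log K)$. Finally, Corollary 1 does not restrict methods that calibrate the detectors jointly on reference data.

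## A Appendix A

### A.1 Proof of Lemma 1

(a) The upper bound holds because $\cot$ decreases on $(0,\pi)$. For the lower bound, let $\varphi(x)=\cot(\pi/x)$ for $x>1$. With $u=\pi/x$, we have $\varphi'(x)=\pi^{-1}(u/\sin u)^2$. This decreases in $x$, so $\varphi$ is concave. Jensen's inequality gives

$$\cot(\pi C_w)=\sum_kw_k\varphi(1/p_k)\le\varphi(1/H_w)=\cot(\pi H_w),$$

and hence $C_w\ge H_w$.

(b) By (a), $C_w(\varepsilon x)\to0$. Multiply the equation defining $C_w(\varepsilon x)$ by $\pi\varepsilon$, and use $u\cot u\to1$ as $u\to0$.

(c) Discard the zero weights. Put $\lambda=\log K$, $\delta=1/(1+\lambda)$ and $X_k=w_kt/p_k$. By (a), $C_w\le t$ implies $\sum_kX_k\ge1$, and therefore

$$\sum_k\min\{(X_k-\delta w_k)_+,\,1-\delta\}\ge1-\delta .$$

Since $\mathbb P(X_k>x)\le w_kt/x$, the $k$-th term has expectation at most

$$\int_{\delta w_k}^{\delta w_k+1-\delta}\frac{w_kt}x\,dx=t\,w_k\log\Big(1+\frac\lambda{w_k}\Big).$$

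By Jensen's inequality, these bounds sum to at most $t\log(1+K\lambda)$. Markov's inequality and $1/(1-\delta)=1+1/\lambda$ give the claim. ∎

### A.2 Proof of Lemma 2

We use the standard leave-one-out property of BH. Given a vector $x$, let $M$ and $M^0$ be the values of $\rho$ when $x_i$ is replaced by $0$ and by $\infty$, respectively. Then $M\ge1$ and $M^0\le\rho(x)\le M$.

- If $x_i\le M$, the count at $M$ is the same as with $x_i=0$, so $\rho(x)=M$.
- If $x_i>M$, row $i$ is not counted at $\rho(x)$, so $\rho(x)=M^0$ and $i$ is not selected.

Applying this to column $k$ defines $M_k$ and proves the first claim. It also shows that, given the other rows, the weights are a function $w(b_i)$ of $b_i$ alone.

Now fix $b$. Under the weights $w(b)$, the aggregated values of the other rows are fixed. Let $r_b\ge1$ be their BH count when the $i$-th aggregated value is set to $0$. On the event $\{i\in\hat{\mathcal S},\,b_i=b\}$, the same property gives $R=r_b$ and $C_{w(b)}(p_i)\le\alpha r_b/n$. By independence of the rows and Lemma 1(c), this event has conditional probability at most $a_K\alpha r_b/n$. Dividing by $r_b$ completes the proof. ∎

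### A.3 Proof of Lemma 3

We may assume $qB<1$. Fix $\alpha$ and the design, and let $n\to\infty$.

**Step 1: the clean rows.** Choose $\eta\in(0,1/B)$ so small that, for every $j$,

$$\frac{1-1/B}{m_j-\eta}+\frac{1/B}{m_j+1/2}<\frac1{m_j}.\tag{2}$$

The clean rows are deterministic and of two kinds.

- *Ladder rows.* Group $j$ has $m_j-m_{j-1}$ rows. They have $z_k=m_j-\eta$ for $k\in S_j$ and $z_k=m_j+\frac12$ otherwise. Groups $1,\dots,j$ together contain $m_j-1$ rows.
- *Filler rows.* For each $k$, there are $M_k-m_J$ rows with $z_k=M_k-\eta$ and with p-value $\frac12$ in every other detector.

The remaining $n_0$ rows are contaminated, so $n_0/n\to1$. Since $\alpha<\frac12$, a p-value of at least $\frac12$ is never counted.

**Step 2: the contaminated rows.** Independently, each contaminated row is *planted with type $j$* with probability $\alpha|\nu_j|/n$. In that case, draw $z$ from $\nu_j/|\nu_j|$. Set $p_k=\alpha z_k/n$ on the finite coordinates, and draw the other p-values uniformly from $(\frac12,1)$.

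Consider the sub-probability measure contributed by planting. For large $n$, its $k$-th marginal has density at most $1$ on $(0,\alpha M_k/n]$ by (D1), density $O(1/n)$ on $(\frac12,1)$, and no mass elsewhere. Subtracting this marginal from the uniform law leaves a nonnegative measure. If the row is not planted, draw its coordinates independently from these remainders, normalized. Every coordinate is then exactly uniform.

**Step 3: isolating a planted row.** Let $Y_i=\min_kz_{ik}$. For contaminated rows, the variables $qY_i/n=K\min_kp_{ik}$ are independent and superuniform. The inequality of Simes (1986) says that $m$ independent superuniform variables satisfy $\mathbb P(\exists j:P_{(j)}\le tj/m)\le t$. Hence, for any set of contaminated rows and any $x>0$,

$$\mathbb P(\exists j:\ Y_{(j)}\le jx)\le qx.\tag{3}$$

Let $G_i$ be the event that, for every integer $r\ge1$, at most $(r-B)_+$ contaminated rows other than $i$ have $Y\le r$. If this fails at $r$, then $j=(r-B)_++1$ satisfies $Y_{(j)}\le r\le B+j-1\le Bj$ among those rows. So $\mathbb P(G_i)\ge1-qB$ by (3).

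By Lemma 1(a), aggregated values are at least $Y$. Therefore, on $G_i$, the other contaminated rows add at most $(r-B)_+$ to any count at $r$, in both BH stages.

In Steps 4 and 5, assume that $G_i$ holds and that row $i$ is planted with type $j$, at a point $z$ with finite coordinates $b$.

**Step 4: the weights.** In detector $k$, at most $r-1$ clean rows are counted at $1\le r<M_k$, and exactly $M_k-1$ are counted at $r\ge M_k$. Recall that $M_k<B$.

If $k\notin b$, the total count is below $r$ at every $r\ge1$, so $R_k=0$. If $k\in b$, the count at $M_k$ is $M_k$, and the count at $r>M_k$ is at most $M_k+(r-B)_+<r$. So $R_k=M_k$. Thus $w_k=M_k/M_b\ge1/B$ on $b$, and $w_k=0$ elsewhere.

**Step 5: the selected set.** For large $n$, Lemma 1(a) and (2) give the following.

- Ladder group $l$ has $z^{\rm agg}=m_l-\eta$ if $b\subseteq S_l$, and $z^{\rm agg}\in(m_l,m_l+\frac12]$ otherwise.
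- Filler rows of a detector $k\notin b$ have $p^{\rm agg}=\frac12$ and are never counted.
- Filler rows of a detector $k\in b$ have $z^{\rm agg}>M_b-1$, because their rescaled harmonic mean tends to $(M_k-\eta)/w_k\ge M_b-\eta B>M_b-1$.

Call $z$ *good* if the planted row has $z_i^{\rm agg}<m_j$ under these weights. By (D3), Lemma 1(b) and dominated convergence, the good points have $\nu_j$-mass $|\nu_j|-o(1)$. Suppose that $z$ is good, and consider the final count at $r$.

- If $r\ge M_b$, the ladder rows, filler rows and row $i$ contribute at most $(m_J-1)+(M_b-|b|m_J)+1\le M_b-1$, since $|b|\ge2$. As $M_b\le B$, the total is at most $M_b-1+(r-B)_+<r$.
- If $m_j<r<M_b$, no filler row and no other contaminated row is counted. By (D2), only ladder groups with $m_l<r$ are counted. The total is at most $(r-2)+1<r$.
- If $r=m_j$, groups $1,\dots,j$ and row $i$ are counted, for a total of $m_j$.

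Hence $R=m_j$ and $V=1$.

**Step 6: summation.** A planted row has $Y<B$, so the events $\{i\text{ is planted}\}\cap G_i$ are disjoint for different $i$. Also, $G_i$ is independent of row $i$ and its type. Therefore

$$\mathrm{FDR}\ge n_0\,\frac\alpha n\,(1-qB)\sum_j\frac{|\nu_j|-o(1)}{m_j}.$$

Letting $n\to\infty$ proves the lemma. ∎

## B Appendix B

### B.1 Proof of Theorem 1: Upper Bounds

Every selected row has $Y_i\le z_i^{\rm agg}\le R$. So $V/R\le V/Y_{(V)}$ whenever $V\ge1$, where the order statistics are taken over contaminated rows. As in Su (2018), (3) then gives

$$\mathrm{FDR}\le\int_0^1\min(1,q/u)\,du=q(1+L).$$

For the sharp bound, note that the assumptions imply $L\to\infty$ and $\Delta\to\infty$. Fix $\delta\in(0,\frac12)$ and put

$$\gamma=1+\delta\log_2\delta+(1-\delta)\log_2(1-\delta)>0,\qquad j_0=\Big\lceil\frac{\Delta+\log_2a_K}\gamma\Big\rceil .$$

We split the FDR into three parts.

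**Part 1: long lists, $R>1/q$.** For $j\ge0$, let $N_j$ be the number of contaminated rows with $Y\le2^{j+1}/q$. Its mean and variance are at most $2^{j+1}$. If $2^j<qR\le2^{j+1}$, then $V/R\le qN_j/2^j$. This part therefore contributes at most

$$q\,\mathbb E\sup_j\frac{N_j}{2^j}\le q\Big(2+\sum_{j\ge0}\frac{\sqrt{\operatorname{Var}N_j}}{2^j}\Big)\le7q .$$

For the other two parts, fix a contaminated row $i$ and condition on the other rows. Relabel the detectors so that the integers in Lemma 2 satisfy $M_1\ge\dots\ge M_K$. Call $b\subseteq[K]$ *regular* if $|b\cap[j]|\ge\delta j$ for all $j$ with $j_0<j\le K$.

**Part 2: irregular $b_i$.** At most $2^{(1-\gamma)j}$ subsets of $[j]$ have size below $\delta j$. So the number of irregular sets is at most

$$\sum_{j>j_0}2^{K-\gamma j}=\frac{2^{K-\gamma j_0}}{2^\gamma-1}\le\frac L{a_K(2^\gamma-1)} .$$

By Lemma 2, summed over these sets and over $i$, this part contributes at most $\alpha L/(2^\gamma-1)$.

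**Part 3: regular $b_i$ and $R\le1/q$.** Set $M_{K+1}=0$. For regular $b$, summation by parts gives

$$\sum_{k\in b}M_k=\sum_{j=1}^K(M_j-M_{j+1})\,|b\cap[j]|\ \ge\ \delta\sum_{j_0<j\le K}j(M_j-M_{j+1})\ \ge\ \delta\sum_{j_0<j\le K}M_j .$$

Define $v_k=1$ for $k\le j_0$, and $v_k=M_k/(\delta\sum_{j_0<j\le K}M_j)$ for $k>j_0$. By Lemma 2, $w_k\le v_k$ whenever $b_i$ is regular. The $v_k$ depend only on the other rows, and $\sum_kv_k\le j_0+1/\delta$.

If $i$ is selected, Lemma 1(a) gives $1/R\le\sum_kw_k/z_{ik}$. The terms with $z_{ik}>1/(\delta q)$ sum to at most $\delta q\le\delta/R$. Hence, on the event under consideration,

$$\frac{\mathbf 1\{i\in\hat{\mathcal S}\}}{R\vee1}\le\mathbf 1\{Y_i\le1\}+\frac1{1-\delta}\sum_kv_k\,\frac{\mathbf 1\{1<z_{ik}\le1/(\delta q)\}}{z_{ik}} .$$

Each $z_{ik}$ has density at most $\alpha/n$. Taking expectations and summing over $i$ bounds this part by

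$$q+\frac{\alpha\,(j_0+1/\delta)\,(L+\log(1/\delta))}{1-\delta}.$$

**Combining the parts.** Since $\log_2a_K=O(\log\log K)=o(\Delta)$, we have $j_0\sim\Delta/\gamma$. Also $q=\alpha(\Delta+\log_2L)=o(\alpha L\Delta)$. Therefore

$$\limsup\frac{F(\alpha,K)}{\alpha L\Delta}\le\frac1{\gamma(1-\delta)} .$$

The right side tends to $1$ as $\delta\to0$. ∎

### B.2 Proof of Theorem 1: Lower Bound

Fix an integer $h\ge3$ and put

$$\theta=\frac h{h+1},\qquad d=\lceil\log_2(2hL+1)\rceil,\qquad T=\Big\lfloor\log_2\frac1{2h^5d^2q}\Big\rfloor,\qquad J=hT .$$

Along the sequence, $T\sim L/\log2$ and $K-d\sim\Delta$, so both are eventually positive. Moreover, $J\le2hL\le2^d-1$.

**Scales.** Let $m_1<\dots<m_J$ list the numbers $2^t(h+g)$ for $0\le t<T$ and $1\le g\le h$. Then $m_J=h2^T$, and

$$\sum_{j=1}^J\frac{m_j-m_{j-1}}{m_j}\ge T\sum_{g=1}^h\frac1{h+g}\ge T\log\frac{2h+1}{h+1}.\tag{4}$$

**Detectors.** Form disjoint blocks, each with $d$ *address* detectors and $c$ *carrier* detectors.

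- If $K\le h^2d$, use one block with $c=K-d$.
- Otherwise, use $\lfloor K/((h+1)d)\rfloor$ blocks with $c=hd$. These contain at least $\theta K-hd\ge(1-2/h)K$ carriers.

In both cases $c\le h^2d$, and the total number of carriers satisfies $K'\ge(1-2/h)(K-d)$.

Put $A=h^2d\,m_J$. Set $M_k=hdA$ for carriers and $M_k=A$ for all other detectors, and set $B=(h+1)dA$. Then $m_J<M_k<B$, and $B\le2h^4d^22^T$, so $qB\le1/h$.

**Addresses.** Choose distinct nonempty sets $E_1,\dots,E_J\subseteq[d]$, listed by nonincreasing size. Then $E_j\not\subseteq E_l$ for $l>j$. Let $S_j$ consist of all carriers and, in each block, the address detectors indexed by $E_j$.

**Measures.** Let $\nu_j$ have one component of mass $\theta(m_j-m_{j-1})$ for each carrier $k$. In this component:

- $z_k$ is uniform on $(\theta m_{j-1},\theta m_j)$;
- the address coordinates indexed by $E_j$ in the block of $k$ are uniform on $(0,A)$;
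- all other coordinates are $\infty$.

We check the three conditions. For a carrier, the intervals are disjoint and each has density $1$. For an address detector, a total mass of at most $c\,m_J\le A$ is spread uniformly over $(0,A)$. This proves (D1).

Each set $b$ has one carrier and between $1$ and $d$ address detectors, so $|b|\ge2$ and $M_b\le B$. Also, $b\subseteq S_l$ if and only if $E_j\subseteq E_l$. This proves (D2).

Finally, the carrier has $M_k/M_b\ge\theta$ and $z_k<\theta m_j$, which proves (D3).

Since $|\nu_j|=K'\theta(m_j-m_{j-1})$, Lemma 3 and (4) give

$$\liminf\frac{F(\alpha,K)}{\alpha L\Delta}\ge\Big(1-\frac1h\Big)\Big(1-\frac2h\Big)\,\frac h{h+1}\,\log_2\frac{2h+1}{h+1}.$$

The right side tends to $1$ as $h\to\infty$. For the last statement of the theorem, $K/\log L\to\infty$ implies $\Delta\sim K\to\infty$. ∎

### B.3 Proof of Theorem 2

Summing Lemma 2 over the $2^K$ sets $b$ and over the contaminated rows gives $F\le2^Ka_K\alpha$.

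For the lower bound, let $S_1,\dots,S_J$ list all subsets of $[K]$ with at least two elements, by nonincreasing size. Thus $J=2^K-K-1$. Set

$$m_j=K^j,\qquad M_1=\dots=M_K=M=K^{J+2},\qquad B=K^{J+3}.$$

The assumption $L\ge2^K\log K$ gives $qB\le K^{2-K}$.

Fix $j$ and let $s=|S_j|$. Define disjoint subintervals of $(m_{j-1},m_j)$ by

$$I_1=\Big(m_{j-1},\frac{m_j}s\Big),\qquad I_g=\Big(\frac{(g-1)m_j}s,\frac{gm_j}s\Big)\quad(2\le g\le s).$$

The interval $I_1$ is empty when $s=K$. Let $\nu_j$ have one component of mass $(s/g)|I_g|$ for each $g$. In this component, draw $u$ uniformly from $I_g$, and independently draw a uniformly random $g$-element subset of $S_j$. Then:

- the coordinates in this subset equal $u$;
- the other coordinates in $S_j$ are uniform on $(m_J,M)$;
- the coordinates outside $S_j$ are $\infty$.

Adding the masses gives $|\nu_j|=m_j(\ell_s-s/K)$.

Each coordinate in $S_j$ has density $(s/g)(g/s)=1$ on $I_g$, and these intervals are disjoint over all $j$ and $g$. The mass spread uniformly over $(m_J,M)$ is at most $\sum_j|\nu_j|\le2Km_J\le M-m_J$, since $K\ge3$. This proves (D1).

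Under $\nu_j$ we have $b=S_j$ and $M_b\le KM=B$, and no later set contains $S_j$. This proves (D2). The weights on $b$ equal $1/s$, so the sum in (D3) is at least $g/(su)>1/m_j$.

Lemma 3 now gives the stated lower bound. All its terms are positive, $\ell_s\ge\log s$, and a fraction $1-o(1)$ of the subsets of $[K]$ have size at least $K/3$. The bound is therefore at least $(1-o(1))\,\alpha\,2^K\log K$. This matches the upper bound, because $a_K\sim\log K$. ∎

### B.4 Proof of Corollary 1

(a) By (1), $F(\alpha,K)\le\tau<1$ forces $K\alpha\le\tau$. Since $z_i^{\rm agg}\ge Y_i$, the set selected by FTD is contained in $\{i:Y_i\le\rho(Y)\}$. This is the set selected by Bonferroni–BH at level $K\alpha$, and that set grows with the level.

(b) Fix $\varepsilon\in(0,1)$. If $q=(1-\varepsilon)\tau/\log\frac1\tau$, then $F\le q(1+L)\le\tau$ for small $\tau$.

Conversely, suppose that along a subsequence some level has $F\le\tau$ and $q\ge(1+\varepsilon)\tau/\log\frac1\tau$. By (1), $q\le\tau$, so $L\sim\log\frac1\tau$ and $K/\log L\to\infty$. Theorem 1 then gives $F\sim qL\ge(1+\varepsilon-o(1))\tau$, a contradiction. ∎
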